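# Beyond vanishing learning rates: a dimension threshold for controlled mini-batch algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled mini-batch algorithms follow an epoch of random reshuffling with a line-search along the resulting direction. Their analysis drives the learning rate to zero, although the line-search can already shorten or reject any step. We determine when this is necessary for Gaussian least squares with $n$ parameters and $P$ mini-batches, where $n\gtrsim P\log P$. If the learning rate is bounded away from zero, every monotone control needs $\exp(\Omega(n/P))$ epochs to leave certain non-stationary points, and for $n\gtrsim P^2$ it never leaves them, whatever the order of the batches. Both bounds are tight. For $n\lesssim P^2$, a constant learning rate and two objective evaluations per epoch give linear convergence to the exact minimizer, halving the error every $\exp(O(n/P))$ epochs. Above the threshold, the same method almost surely fails from any prescribed starting point.

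**Keywords:** random reshuffling; line-search; lower bounds; random tournaments

## 1. Introduction

Many training problems consist in minimizing a sum of batch losses,

$$f(w)=\sum_{i=1}^P f_i(w),\qquad w\in\mathbb R^n. \tag{1}$$

An epoch of random reshuffling (RR) takes one gradient step on each $f_i$, in random order, with learning rate $\zeta^k$. It moves $w^k$ to a point $w^k+\zeta^kd^k$. Controlled mini-batch algorithms, namely CMA [2], CMA Light [3] and the F-CMA method of Coppola, Papa, Amerini and Palagi [1], treat this point as a proposal and set

$$w^{k+1}=w^k+\alpha^kd^k,\qquad \alpha^k\ge0. \tag{2}$$

The step $\alpha^k$ may come from a line-search, which in F-CMA uses at most two evaluations of $f$.

The analysis in [1, 2] rests on showing that $\zeta^k\to0$, so that all orders of the batches give the same limiting direction $-\nabla f$. F-CMA also uses a small $\zeta^k$ as its stopping signal. However, it is not evident that the learning rate has to vanish. At a fixed learning rate RR offers $P!$ directions, and the line-search can wait for one that leads downhill. In this work, we ask whether such a direction exists and how long the wait is.

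We consider Gaussian least squares with more parameters than batches. The batch gradients at the minimizer then span only a small subspace, and motion in the other directions depends on the differences between the batch Hessians. Under the assumptions of Section 3.1, the following statements hold with high probability over the data.

- Every monotone control with learning rates bounded away from zero needs $\exp(\Omega(n/P))$ epochs to make its first move from an open set of non-stationary points.
- For $n\gtrsim P^2$ it never moves from these points, even if it knows $f$ and chooses the permutations.
- For $n\lesssim P^2$, exact line-search with a constant learning rate reaches relative accuracy $\epsilon$ in $\exp(O(n/P))\log(1/\epsilon)$ epochs. Hence both the exponent $n/P$ and the threshold $P^2$ are optimal up to constants.
- For $n\gtrsim P^2$, that method almost surely fails to converge from any starting point fixed in advance.

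Section 2 places these results in the literature. Section 3 contains the proofs and leads to the main statement, Proposition 10. Section 4 discusses what remains open.

## 2. Related Work

We group the closest results according to the part of the iteration that they control.

**Constant learning rates.** Incremental methods with steps bounded away from zero reach a neighborhood of a stationary point, and converge exactly under growth conditions that make all batch gradients vanish together [4]. For RR, the size of this neighborhood is bounded in [5], and Richardson–Romberg extrapolation reduces the order of the bias [6]. The lower bounds of [7, 8] concern the uncontrolled iteration $\alpha^k=\zeta^k$.

**Outer steps and line-searches.** Malinovsky, Mishchenko and Richtárik [9] improve the complexity of RR with a separate outer step, but their bounds retain an error term proportional to $\zeta^2$. Controlled methods [1–3] deal with this error by reducing $\zeta$. Our upper bound uses a principle from direct search: random directions suffice if they make an acute angle with $-\nabla f$ often enough [10]. Here the directions are imposed by the data, and the difficulty is to estimate that probability.

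**Choice of the order.** The vector $v_\pi$ in (4) and its mean were identified, with the opposite sign, by Gürbüzbalaban, Ozdaglar and Parrilo [11]; see [12] for a recent use. Rajput, Lee and Papailiopoulos [13] show that well-chosen permutations give exponentially small error in dimension one. They also construct an instance, of dimension proportional to $P$, on which no permutations do.

Our estimates are related to the ranking of tournaments. Every tournament on $P$ players has a ranking that agrees with $\Omega(P^{3/2})$ more than half of its games [14], and a random tournament does no better [15]. Lemma 5 is a weighted large-deviation counterpart of the first fact. Proposition 8 adapts the dyadic argument behind the second.

To our knowledge, none of these works decides whether a line-search can remove the error of constant-rate RR, or bounds the cost of doing so.

## 3. Controlled Mini-batch Algorithms with Non-vanishing Learning Rate

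### 3.1 Initial assumptions

For an order $\pi$ of $\{1,\dots,P\}$, we write $i\prec j$ when $i$ precedes $j$. Algorithm 1 defines the epoch direction $d_\pi(w,\zeta)$.

> **Algorithm 1: RR epoch**
> 1. Input: $w,\zeta,\pi$. Set $\tilde w=w$.
> 2. For each $j$, in the order $\pi$, set $\tilde w\leftarrow\tilde w-\zeta\nabla f_j(\tilde w)$.
> 3. Output: $d_\pi(w,\zeta)=(\tilde w-w)/\zeta$.

The following assumptions hold throughout. The letters $c,C$ denote positive absolute constants that may change from line to line. They do not depend on $C_0$, an absolute constant that is chosen sufficiently large at the end.

**Assumption 1 (Gaussian least squares).** There are $N=Pb$ samples, divided into $P$ fixed batches of size $b$, and $f_i(w)=\frac12\|X_iw-y_i\|^2$. The stacked matrix $X\in\mathbb R^{N\times n}$ has independent $\mathcal N(0,1)$ entries. The labels are $y=Xw^\natural+\xi$, where $w^\natural$ is fixed and $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$.

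**Assumption 2 (Sizes).** $\max\{b,\ C_0P\log P\}\le n\le N/C_0$.

**Assumption 3 (Learning rates).** All learning rates lie in $(0,\bar\zeta]$, where

$$\bar\zeta=\frac{10^{-7}\,n}{N^2\sqrt P\,\log^2P}.$$

Assumption 2 implies $P\ge C_0$ and $b\ge C_0n/P$. The smoothness constant $L$ of the batches is of order $n$. Thus, for bounded $N/n$ and large $P$, Assumption 3 covers the whole classical range $\zeta\le1/(PL)$.

We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $CP^2e^{-cn/P}$. By Assumption 2, this is at most $e^{-cn/(2P)}$. We use three standard facts.

- For a $p\times q$ standard Gaussian matrix $\Gamma$ with $p\ge q$, each of the bounds $\|\Gamma\|\le\sqrt p+\sqrt q+t$ and $s_{\min}(\Gamma)\ge\sqrt p-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$ [16, Theorem II.13].
- For $0<t\le1$, $\Pr(|\chi_p^2-p|\ge tp)\le2e^{-pt^2/8}$.
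- For $Y\ge0$, $\Pr(Y\ge\frac14\mathbb EY)\ge\frac9{16}(\mathbb EY)^2/\mathbb EY^2$ (Paley–Zygmund).

In particular, w.h.p.

$$\tfrac12\sqrt N\le s_{\min}(X)\le\|X\|\le2\sqrt N. \tag{3}$$

Let $w^*$ be the minimizer, $f^*=f(w^*)$, and $r=Xw^*-y$, with blocks $r_i$. Set $H_i=X_i^\top X_i$, $H=X^\top X$ and $g_i=\nabla f_i(w^*)=X_i^\top r_i$, so that $\sum_ig_i=0$. Define

$$v_\pi=\sum_{i\prec j}H_jg_i,\qquad \bar v=-\frac12\sum_iH_ig_i,\qquad \beta=\frac{\|r\|}{\sqrt N}\cdot\frac{Nn}{\sqrt P}. \tag{4}$$

Scaling $r$ and $w-w^*$ by a common positive factor scales $d_\pi$, $v_\pi$ and $\beta$ by that factor. In all estimates we therefore normalize $\|r\|^2=N$, so that $\beta=Nn/\sqrt P=bn\sqrt P$.

We also need a dyadic decomposition of an order. Write the positions $0,\dots,P-1$ with $\lceil\log_2P\rceil$ binary digits. A pair $i\prec j$ has *level* $l$ if the positions of $i$ and $j$ first differ in the $l$-th most significant digit.

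The first proposition reduces the study of $d_\pi$ to that of $v_\pi$.

**Proposition 1 (Expansion of the direction).** *Suppose that (3) holds, and let $\kappa=10^{-4}$. For all $w$, $\pi$ and $\zeta\le\bar\zeta$,*

$$\|d_\pi(w,\zeta)+\nabla f(w)-\zeta v_\pi\|\le\kappa\big(\|\nabla f(w)\|+\zeta\beta\big),\qquad \|v_\pi\|\le P^2\beta. \tag{5}$$

*Proof.* Let $\mathcal L$ be the $N\times N$ matrix whose $(j,i)$ block is $X_jX_i^\top$ if $i\prec j$, and zero otherwise. The blocks of one level form submatrices of $XX^\top$ with disjoint rows and disjoint columns. Summing over the levels gives the usual triangular truncation bound [17],

$$\|\mathcal L\|\le4N\lceil\log_2P\rceil\le\ell:=12N\log P.$$

Hence $\zeta\ell\le12\cdot10^{-7}$, and $R=(I+\zeta\mathcal L)^{-1}$ has norm at most $2$.

Let $x=w-w^*$, and let $\tilde r_j$ be the residual of batch $j$ when it is processed. Then $\tilde r_j=r_j+X_jx-\zeta\sum_{i\prec j}X_jX_i^\top\tilde r_i$, so

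$$\tilde r=R(r+Xx),\qquad d_\pi(w,\zeta)=-X^\top\tilde r. \tag{6}$$

Using $R=I-\zeta\mathcal LR$, $X^\top r=0$ and $X^\top\mathcal Lr=v_\pi$, we obtain

$$d_\pi(w,\zeta)+\nabla f(w)-\zeta v_\pi=\zeta X^\top\mathcal LR\,(Xx-\zeta\mathcal Lr).$$

Since $\|Xx\|\le2\|\nabla f(w)\|/\sqrt N$, the right side has norm at most $8\zeta\ell\|\nabla f(w)\|+4\zeta^2\ell^2N$. Moreover, $4\zeta\ell^2N\le576\cdot10^{-7}\beta$, which proves the first bound. Finally, $N\le nP$ gives $\|v_\pi\|\le2N\ell\le24P^{3/2}(\log P)\beta\le P^2\beta$. ∎

### 3.2 Monotone line-search

A *monotone controlled method* draws independent uniform orders $\pi^k$. It chooses $\zeta^k$ and $\alpha^k\ge0$, and applies (2) with $d^k=d_{\pi^k}(w^k,\zeta^k)$, subject only to $f(w^{k+1})\le f(w^k)$. Its choices may depend arbitrarily on the data and on the orders. The line-search steps of CMA and F-CMA are of this kind. Those algorithms can also accept some non-monotone trial points, which our lower bounds do not cover.

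Our upper bound is attained by Algorithm 2. Since $f$ is quadratic, two evaluations per epoch are enough to minimize it exactly along the half-line.

> **Algorithm 2: Controlled RR with constant learning rate**
> 1. Input: $w^0,\zeta$. Compute $f(w^0)$.
> 2. For $k=0,1,\dots$, draw $\pi^k$, set $d^k=d_{\pi^k}(w^k,\zeta)$, and perform Steps 3–5.
> 3. Compute $f_\pm=f(w^k\pm\zeta d^k)$. Set $p=(f_+-f_-)/(2\zeta)$ and $q=(f_++f_--2f(w^k))/\zeta^2$.
> 4. Set $\alpha^k=-p/q$ if $p<0$, and $\alpha^k=0$ otherwise.
> 5. Set $w^{k+1}=w^k+\alpha^kd^k$ and $f(w^{k+1})=f(w^k)+\alpha^kp/2$.

**Remark (The running-loss tests).** We omit the running-loss tests of F-CMA because, as printed, they can prevent convergence. Consider the following example outside our model. Let $n=P=2$, and let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. The functions $f_i(w)=h(w_i)+h((|w_{3-i}|-1)_+)$ satisfy all assumptions of [1].

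Start at $(1,1)$ with $\zeta^0<1$. The running loss of epoch $k$ equals $f(w^k)$, and $d^k=-w^k$, so Step 4 of the line-search in [1] always returns zero. Each epoch therefore either lowers the nonnegative record $\phi^k$ by at least $\gamma\zeta^k$ or multiplies $\zeta^k$ by $\theta<1$. Thus $\sum_k\alpha^k\le\sum_k\zeta^k<\infty$, and $w^k=\prod_{j<k}(1-\alpha^j)w^0$ has a non-stationary limit. Hence [1, Proposition 6] does not hold as stated. We do not use it.

The next proposition gives a geometric condition under which Algorithm 2 cannot approach $w^*$. Write $\langle x,x'\rangle=x^\top Hx'$ and $|x|=\|Xx\|$. Two orders are *adjacent* if they differ by a swap of consecutive batches.

**Proposition 2 (No asymptotic approach).** *Fix $\zeta$ and let $D_\pi=d_\pi(w^*,\zeta)$. Suppose that:*

- *$\mu:=\min\{|z|:z\in\operatorname{conv}\{D_\pi\}\}$ is positive;*
- *$|D_\pi-D_{\pi'}|\le\mu/4$ for all adjacent $\pi,\pi'$;*
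- *the vectors $D_\pi$ are not all parallel.*

*Then, for every $w^0$, the event that Algorithm 2 has $w^k\to w^*$ and $w^k\neq w^*$ for all $k$ has probability zero.*

*Proof.* All distances and projections in this proof refer to $|\cdot|$. Let $x^k=w^k-w^*$, and let $K$ be the closed convex cone generated by the $D_\pi$. By definition of $\mu$,

$$\Big|\sum_\pi\lambda_\pi D_\pi\Big|\ge\mu\sum_\pi\lambda_\pi\qquad\text{whenever all }\lambda_\pi\ge0. \tag{7}$$

Algorithm 2 projects $x^k$ onto the half-space $\{\langle\cdot,d^k\rangle\ge0\}$. Let $\Phi_\pi$ be the projection onto $\{\langle\cdot,D_\pi\rangle\ge0\}$.

*Step 1: if $x^k\to0$, then $\operatorname{dist}(x^k,-K)=O(|x^k|^2)$.* The maps $d_\pi$ are affine and $|x^k|$ is non-increasing. Hence $|d^j-D_{\pi^j}|\le\Lambda|x^k|$ for $j\ge k$, where $\Lambda$ depends only on the data and $\zeta$. Once $\Lambda|x^k|\le\mu/2$, inequality (7) and the bound $|x^l-x^k|\le2|x^k|$ for $l>k$ give $\sum_{j\ge k}\alpha^j\le4|x^k|/\mu$. Therefore $-x^k=\sum_{j\ge k}\alpha^jd^j$ lies within $4\Lambda|x^k|^2/\mu$ of $K$.

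*Step 2: every $x\ne0$ is mapped outside $-K$ by a finite composition of the $\Phi_\pi$.* Suppose that all such images of $x$ lie in $-K$. Since the $D_\pi$ are not all parallel, some image $x_0=\Phi_\pi(x)$ is nonzero. We construct further images $x_l\ne0$, each having a nonnegative inner product with some $D_\pi$, as $x_0$ does.

Write $-x_l=\sum_\pi\lambda_\pi D_\pi$ with $\lambda_\pi\ge0$. Taking the inner product with $x_l$ and using (7) shows that $\min_\pi\langle x_l,D_\pi\rangle\le-\mu|x_l|$. Join an order with nonnegative inner product to a minimizing order by adjacent swaps. Each swap changes the inner product by at most $\mu|x_l|/4$, so some order $\pi_l$ on the path satisfies

$$-\tfrac12\mu|x_l|\le\langle x_l,D_{\pi_l}\rangle\le-\tfrac14\mu|x_l|.$$

Set $x_{l+1}=\Phi_{\pi_l}(x_l)=x_l+a_lD_{\pi_l}$, where $a_l=-\langle x_l,D_{\pi_l}\rangle/|D_{\pi_l}|^2$. Then $\langle x_{l+1},D_{\pi_l}\rangle=0$. Also $|x_l|^2-|x_{l+1}|^2\le a_l\mu|x_l|/2$, which implies $|x_l|-|x_{l+1}|\le a_l\mu/2$.

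Applying (7) to $-x_0=-x_{l+1}+\sum_{i\le l}a_iD_{\pi_i}$ gives $\sum_{i\le l}a_i\le|x_0|/\mu$. Hence $|x_{l+1}|\ge|x_0|/2$, and the construction continues forever. But every $a_l$ is then at least $\mu|x_0|/(8\max_\pi|D_\pi|^2)$, contradicting the bound on their sum.

*Step 3.* By Step 2 and compactness, there are $T$ and $\eta>0$ such that every unit vector is sent to distance at least $2\eta$ from $-K$ by a composition of at most $T$ projections. Since $D_\pi\ne0$, the step of Algorithm 2 from $tx$, divided by $t$, converges to $\Phi_\pi(x)$ as $t\downarrow0$, uniformly for $|x|\le1$.

Thus, whenever $x^k\neq0$ is small enough, some sequence of at most $T$ orders leads to an iterate with

$$\operatorname{dist}(x^{k'},-K)\ge\eta|x^k|\ge\eta|x^{k'}|.$$

Given the past, this sequence is drawn with probability at least $(P!)^{-T}$. Apply the conditional Borel–Cantelli lemma at the multiples of $T$. On the event in the statement, the last inequality almost surely holds infinitely often, contradicting Step 1. ∎

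### 3.3 Geometry of the epoch directions

By Proposition 1, descent near $w^*$ is decided by the sign of $\nabla f(w)^\top v_\pi$. We study this sign in four steps:

- i) remove the dependence between $X$ and $r$, and bound $\bar v$ (Lemmas 3 and 4);
- ii) show that, for $n\lesssim P^2$, rare orders overcome $\bar v$ in every direction (Lemmas 5 and 6, Proposition 7);
- iii) construct a direction in which few orders, or none, do so (Proposition 8);
- iv) verify the remaining hypotheses of Proposition 2 (Lemma 9).

Let $\hat r=r/\|r\|$. Under the *reference law* $\Pr'$, the vector $\hat r$ is uniform on the sphere and $X=(I-\hat r\hat r^\top)X^0$, where $X^0$ is an independent standard Gaussian matrix.

**Lemma 3 (Change of law).** *Every event $E$ determined by $(X,\hat r)$ satisfies $\Pr(E)\le\sqrt{2\Pr'(E)}$.*

*Proof.* Both laws are invariant under a common rotation of $\hat r$ and the columns of $X$. So, under both, $(XH^{-1/2},\hat r)$ is a uniform orthonormal $(n+1)$-frame independent of $H$. The matrix $H$ is Wishart with $N$ degrees of freedom under $\Pr$, and with $N-1$ under $\Pr'$.

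The density ratio is therefore proportional to $(\det H)^{1/2}$. Under $\Pr'$, $\det H$ is distributed as a product of independent variables $\chi^2_p$, $p=N-n,\dots,N-1$ [18, Section 3.2]. Since $\operatorname{Var}\chi_p\le1$, the second moment of the density ratio is

$$\prod_p\frac{p}{(\mathbb E\chi_p)^2}\le\prod_p\frac p{p-1}=\frac{N-1}{N-n-1}\le2.$$

The Cauchy–Schwarz inequality concludes the proof. ∎

It thus suffices to prove high-probability statements under $\Pr'$, as we do up to Proposition 8.

Let $\rho_i=\|r_i\|$, and rotate the rows of each batch so that $r_i=\rho_ie_1$. This leaves $H_i$ and $g_i$ unchanged. Let $z_i^\top$ be the first row of $X_i$, and let $Y_i$ contain the other $b-1$ rows. Then

$$g_i=\rho_iz_i,\qquad H_i=z_iz_i^\top+Y_i^\top Y_i.$$

Given $\rho$, the matrix $Z$ with rows $z_i^\top$ equals $(I-\rho\rho^\top/N)Z^0$, where $Z^0$ is standard Gaussian. The $Y_i$ are independent standard Gaussian matrices, independent of $(\rho,Z)$.

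Let $G$ be the matrix with columns $g_i$. Write $Y_ig_i=\tau_i\|g_i\|q_i$, with $\tau_i\ge0$ and $\|q_i\|=1$.

**Lemma 4 (Typical data).** *W.h.p., for all $i$,*

$$\rho_i,\tau_i\in[\tfrac12\sqrt b,\,2\sqrt b],\qquad\|g_i\|^2\ge\frac{bn}{16},\qquad\|G\|\le6\sqrt{bn}, \tag{8}$$

*and $\|\bar v\|\le51\beta$.*

*Proof.* The bounds on $\rho_i$ and $\tau_i$ follow from chi-square concentration. Also $\|Z\|\le\|Z^0\|\le3\sqrt n$ w.h.p., which bounds $\|G\|$. Given $\rho$, the variable $\|z_i\|^2$ has the law of $(1-\rho_i^2/N)\chi_n^2$. Since $\rho_i^2/N\le4/P$ and $n/P\le b\le n$, w.h.p. we have $\|z_i\|^2\ge n/4$ and $|\|z_i\|^2-n|\le9\sqrt{bn}$. This proves (8).

Given $\rho$, $Z$ and all $Y_ig_i$, we have $Y_i^\top Y_ig_i=\tau_i^2g_i+\tau_i\|g_i\|h_i$, where the $h_i$ are independent standard Gaussian vectors in $g_i^\perp$. Using $\sum_ig_i=0$,

$$-2\bar v=\sum_i\big(\|z_i\|^2-n+\tau_i^2\big)g_i+\sum_i\tau_i\|g_i\|h_i.$$

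The first sum has norm at most $\|G\|\sqrt P\cdot13\sqrt{bn}\le78\beta$. The second is centered Gaussian with covariance at most $144Pb^2n\,I$, so its norm is at most $24\beta$ w.h.p. ∎

For $u\in\mathbb R^n$, define the antisymmetric matrix $A_{ij}(u)=u^\top(H_jg_i-H_ig_j)$. Splitting $u^\top H_jg_i$ into symmetric and antisymmetric parts, and using $\sum_ig_i=0$, gives

$$u^\top v_\pi=u^\top\bar v+\frac12\sum_{i\prec j}A_{ij}(u). \tag{9}$$

The next lemma bounds from below the probability that the last sum is very negative. Its final grouping step is a standard device for Rademacher sums [19].

**Lemma 5 (Large deviations of a random ranking).** *Let $A$ be an antisymmetric $P\times P$ matrix, and let $I,J$ partition $\{1,\dots,P\}$. Suppose that $m$ indices $j\in J$ satisfy $\sum_{i\in I}A_{ij}^2\ge a^2$, where $a>0$. For a uniform order and every integer $1\le\nu\le m/32$,*

$$\Pr\Big(\sum_{i\prec j}A_{ij}\le-\frac{a\sqrt{\nu m}}{128}\Big)\ge\frac1{128}\Big(\frac3{32}\Big)^\nu.$$

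*Proof.* Generate the order by sorting independent uniform variables $U_i\in[-1,1]$, and denote the sum by $S(U_I,U_J)$. Its law is symmetric, by reversal of the order. With an independent copy $U'_J$ of $U_J$, set

$$Q=S(U_I,U_J)+S(U_I,-U_J)-S(U_I,U'_J)-S(U_I,-U'_J).$$

The pairs inside $I$ cancel, and so do the pairs inside $J$. Hence $Q=\sum_{j\in J}Q_j$, where

$$Q_j=-2\sum_{i\in I}A_{ij}\operatorname{sgn}(U_i)\big(\mathbf 1_{\{|U_i|>|U_j|\}}-\mathbf 1_{\{|U_i|>|U_j'|\}}\big).$$

Let $a_j^2=\sum_{i\in I}A_{ij}^2$. Each bracket is nonzero with probability $1/3$, and the signs of the $U_i$ are independent of all absolute values. Therefore $\mathbb EQ_j^2=\frac43a_j^2$ and $\mathbb EQ_j^4\le48\,a_j^2\cdot a_j^2/3=16a_j^4$.

By Paley–Zygmund, each of the $m$ given indices has $|Q_j|\ge a/2$ with probability at least $1/16$. The number of these indices with $|Q_j|\ge a/2$ is at most $m$ and has mean at least $m/16$. It is therefore at least $m/32$ with probability at least $1/32$.

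Given $U_I$, the $Q_j$ are independent and symmetric. Condition also on their absolute values, and suppose that the last event holds. Split $J$ into $\nu$ groups, each containing at least $m/(64\nu)$ indices with $|Q_j|\ge a/2$. The group sums are independent Rademacher sums with standard deviation at least $\frac a{16}\sqrt{m/\nu}$. By Paley–Zygmund and symmetry, each is at least half of this value with probability at least $3/32$.

Thus $\Pr(Q\ge a\sqrt{\nu m}/32)\ge\frac1{32}(3/32)^\nu$. Each of the four signed terms of $Q$ has the law of $-S$, so a union bound proves the claim. ∎

We need the hypothesis of Lemma 5 for all directions $u$ simultaneously.

**Lemma 6 (Many large columns).** *Let $n\le P^2/C_0$. There is a partition $I,J$ such that, w.h.p., every unit vector $u$ admits at least $P/4$ indices $j\in J$ with*

$$\sum_{i\in I}A_{ij}(u)^2\ge a^2,\qquad a=\frac{b\sqrt{Pn}}{2560}.$$

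*Proof.* Let $s=\lceil256n/P\rceil$ and $t=\lceil P/4\rceil$. Then $st\ge64n$ and $s\le\min\{b,P\}/100$. Let $I$ be a union of $\lfloor P/(2s)\rfloor$ disjoint groups of size $s$, and let $J$ be its complement. For a group $B$, let $G_B$ contain the corresponding columns of $G$. Denote their span by $V_B$, and the orthogonal projector onto it by $\Pi_B$.

*Step 1: a unit vector is close to at most one $V_B$.* For distinct groups $B,B'$, consider the $2s$ rows of $Z$ indexed by $B\cup B'$. Given $\rho$ as in (8), this submatrix has independent Gaussian columns with covariance at least $(1-8s/P)I\succeq\frac34I$. Its smallest singular value is at least $\frac25\sqrt n$ w.h.p. Hence $s_{\min}(G_{B\cup B'})\ge\sqrt{bn}/5$ for all pairs of groups.

Together with $\|G\|\le6\sqrt{bn}$, this gives $\|p-p'\|\ge\|p\|/30$ for $p\in V_B$ and $p'\in V_{B'}$. Since $2/64<(63/64)/30$, a unit vector satisfies $\operatorname{dist}(u,V_B)<1/64$ for at most one group.

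*Step 2: one group.* Fix $B$. Condition on $\rho$, $Z$, the matrices $Y_i$ for $i\in B$, and the matrices $Y_j\Pi_B$ for $j\in J$. Factor $Y_jG_B=Q_jR_j$, where $Q_j$ has $s$ orthonormal columns. W.h.p., for all $j\in J$,

$$s_{\min}(R_j)\ge\frac{\sqrt b}2\cdot\frac{\sqrt{bn}}5=\frac{b\sqrt n}{10}.$$

The vector $A_{B,j}(u)=(A_{ij}(u))_{i\in B}$ equals $(Y_jG_B)^\top Y_j(u-\Pi_Bu)$ plus a linear function of $u$ determined by the conditioning. Consequently,

$$R_j^{-\top}A_{B,j}(u)=\Gamma_j(u-\Pi_Bu)+F_ju.$$

Here the matrices $F_j$ are fixed, and the maps $\Gamma_j=Q_j^\top Y_j|_{V_B^\perp}$ are independent and standard Gaussian.

For $T\subseteq J$ with $|T|=t$, stack these identities over $j\in T$. The stacked matrix $F_T$ has rank at most $n$. Projecting onto the orthogonal complement of its range removes the term $F_Tu$. What remains is a standard Gaussian matrix with at least $st-n$ rows and at most $n$ columns. Its smallest singular value is at least $\sqrt{st}/2$, except with probability $e^{-st/18}\le e^{-3n}$.

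There are at most $P2^P$ pairs $(B,T)$. Hence, w.h.p., for all of them and all $u$,

$$\sum_{j\in T}\|A_{B,j}(u)\|^2\ge\frac{b^2n\,st}{400}\operatorname{dist}(u,V_B)^2.$$

*Step 3: all groups.* Sum this inequality over the groups, omitting the possible exception from Step 1. The remaining groups contain at least $P/2-2s\ge P/4$ indices. Thus $\sum_{j\in T}\sum_{i\in I}A_{ij}(u)^2\ge ta^2$ for every $T$. At most $t-1\le P/4$ indices of $J$ can therefore violate the claimed bound, while $|J|\ge P/2$. ∎

**Proposition 7 (Descent in every direction).** *Let $n\le P^2/C_0$. W.h.p., every unit vector $u$ satisfies*

$$\Pr_\pi\big(u^\top v_\pi\le-\beta\big)\ge e^{-Cn/P}.$$

*Proof.* Apply Lemma 5 with $m=\lceil P/4\rceil$ and with $a$ from Lemma 6. Then $a\sqrt{\nu m}/128\ge c\beta\sqrt{\nu P/n}$. Choose $\nu=\lceil C_1n/P\rceil$, with an absolute constant $C_1$ that makes this quantity at least $104\beta$. The condition $\nu\le m/32$ holds because $n\le P^2/C_0$. By (9) and Lemma 4, the event of Lemma 5 implies $u^\top v_\pi\le51\beta-52\beta$. ∎

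We now construct the direction that gives the lower bounds. It is chosen so that the leading part of $u^\top v_\pi$ is the same for every order.

**Proposition 8 (A blocked direction).** *Let $c_1=1/1536$. W.h.p., there is a unit vector $u$ such that $u^\top v_\pi\ge c_1\beta$ for all but a fraction $e^{-cn/P}$ of the orders. If $n\ge C_0P^2$, then w.h.p. the inequality holds for every order.*

*Proof.* Condition on $\rho$, $Z$ and all $Y_jg_j$, with (8) satisfied. Let $V=\operatorname{span}\{g_1,\dots,g_P\}$. The vectors $t_j=\Pi_{V^\perp}Y_j^\top q_j$ are independent and standard Gaussian in $V^\perp$, which has dimension at least $n-P$. W.h.p., the matrix with columns $t_j$ has smallest singular value at least $\sqrt n/2$.

Let $u_0\in V^\perp$ be the solution of least norm of

$$u_0^\top t_j=-\|g_j\|/\tau_j,\qquad j=1,\dots,P.$$

By (8), $0<\|u_0\|\le24\sqrt P$. Since $u_0\perp z_j$,

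$$u_0^\top H_jg_j=\tau_j\|g_j\|\,u_0^\top t_j=-\|g_j\|^2.$$

Let $\Pi_j$ be the projector onto $V\cap g_j^\perp$, and set $\omega_j=\Pi_jY_j^\top Y_ju_0$. Decomposing $g_i$ along $g_j$ and $V\cap g_j^\perp$ gives $u_0^\top H_jg_i=-g_j^\top g_i+\omega_j^\top g_i$. Since $\sum_ig_i=0$, it follows that

$$u_0^\top v_\pi=\frac12\sum_i\|g_i\|^2+W_\pi\ge\frac{Nn}{32}+W_\pi,\qquad W_\pi=\sum_{i\prec j}\omega_j^\top g_i. \tag{10}$$

Set $u=u_0/\|u_0\|$. Every order with $W_\pi\ge-Nn/64$ then satisfies $u^\top v_\pi\ge c_1\beta$.

Condition also on all $Y_j\Pi_{V^\perp}$. This fixes $u_0$ and $X\Pi_{V^\perp}$, whose norm is at most $2\sqrt N$ w.h.p. The matrices $Y_j\Pi_j$ are independent of the conditioning. Hence the $\omega_j$ are independent, with laws $\mathcal N(0,\|Y_ju_0\|^2\Pi_j)$. For any sets $B_j$ of size at most $p$,

$$\operatorname{Var}\Big(\sum_j\sum_{i\in B_j}\omega_j^\top g_i\Big)\le\|Xu_0\|^2\|G\|^2p\le CN^2np. \tag{11}$$

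Taking $p=P$ shows that $\Pr'(W_\pi<-Nn/64)\le e^{-cn/P}$ for each fixed order. By Markov's inequality, the fraction of such orders exceeds $e^{-cn/(2P)}$ with probability at most $e^{-cn/(2P)}$. This proves the first claim.

For the second claim, let $W_\pi^{(l)}$ be the contribution to $W_\pi$ of the pairs of level $l$. It depends on $\pi$ only through the first $l$ digits of each position. So it ranges over at most $2^{lP}$ Gaussian variables. For each $j$, at most $2^{1-l}P$ indices $i\prec j$ contribute.

Let $C_2=\sum_{l\ge1}\sqrt{l2^{-l}}<\infty$. By (11) and a union bound,

$$\Pr{}'\Big(\max_\pi|W_\pi^{(l)}|>\frac{Nn}{64C_2}\sqrt{l2^{-l}}\Big)\le2\cdot2^{lP}e^{-cln/P}.$$

If $n\ge C_0P^2$, these probabilities sum to at most $Ce^{-cn/(2P)}$. Outside their union, $\max_\pi|W_\pi|\le Nn/64$. ∎

We return to the original law of the data. Recall that $D_\pi=d_\pi(w^*,\zeta)$.

**Lemma 9 (Adjacent orders and genericity).**

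*a) W.h.p., $\|D_\pi-D_{\pi'}\|\le162\,\zeta\beta/\sqrt P$ for all adjacent orders and all $\zeta\le\bar\zeta$.*

*b) Fix $w^0$ and $\zeta\le\bar\zeta$. For almost all data, the $D_\pi$ are not all parallel, and no finite sequence of orders takes Algorithm 2 from $w^0$ to $w^*$.*

*Proof.* a) W.h.p., $\|X_i\|\le3\sqrt n$ for all $i$. Moreover, for $j\ne i$, the restriction of $X_j$ to the row space of $X_i$ has norm at most $3\sqrt b$. Thus $\|H_jX_i^\top\|\le27n\sqrt b$.

Let $i,j$ be the swapped batches, and let $\tilde w$ be the point reached just before them. By (3) and (6), $\|\tilde w-w^*\|\le4\zeta N$. The residuals of both batches at $\tilde w$ therefore have norm at most $2\sqrt b+8\zeta N^{3/2}\le3\sqrt b$.

After the two batches, the trajectories differ by $\zeta^2(H_j\nabla f_i(\tilde w)-H_i\nabla f_j(\tilde w))$, which has norm at most $162\zeta^2bn$. Later steps multiply this difference by matrices $I-\zeta H_l$ of norm at most one. Dividing by $\zeta$ proves a).

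b) The pair $(X,y)$ has a density, and a nonzero rational function vanishes only on a null set. Each $D_\pi$ is rational in $(X,y)$. So is the point obtained from $w^0$ by unconstrained exact line-searches along a prescribed finite sequence of orders. Every iterate of Algorithm 2 is such a point, after deleting the epochs with $\alpha^k=0$. There are countably many sequences, so one example for each property suffices.

For the first property, let the only nonzero row of $X_1$ be $e_1^\top$, with residual $1$. Let the nonzero rows of $X_2$ be $e_1^\top$ and $(e_1+e_2)^\top$, with residuals $-1$ and $0$. Set all other residuals to zero, and choose the other batches so that $X$ has full rank. Orders ending in $(1,2)$ and $(2,1)$ give the non-parallel vectors $\zeta(2e_1+e_2)$ and $-\zeta e_1$.

For the second property, give every batch the rows $e_1^\top$ and $2e_2^\top$. Complete $X$ to full rank with rows supported on coordinates $3,\dots,n$, and set $y=X(w^0-e_1-e_2)$. For an error $x=x_1e_1+x_2e_2$, every order gives the direction $-m_1x_1e_1-m_2x_2e_2$, where

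$$0<m_1=\frac{1-(1-\zeta)^P}{\zeta}<m_2=\frac{1-(1-4\zeta)^P}{\zeta}.$$

If $x_1x_2\ne0$, the exact step is well defined and lies strictly between $1/m_2$ and $1/m_1$. Both coordinates therefore remain nonzero forever. ∎

### 3.4 Convergence and lower bounds

The main result follows by combining these estimates.

**Proposition 10 (Dimension threshold).** *Under Assumptions 1–3, with probability at least $1-e^{-cn/P}$ over the data, the following statements hold for every $\zeta\in(0,\bar\zeta]$.*

*a) There is a nonempty open set $\Omega$, on which $\|\nabla f\|\ge c\zeta\beta$, such that every monotone controlled method with learning rates in $[\zeta,\bar\zeta]$ and $w^0\in\Omega$ satisfies*

$$\Pr(w^k\ne w^0)\le k\,e^{-cn/P}.$$

*b) If $n\ge C_0P^2$, every such method has $w^k=w^0$ for all $k$ and all sequences of orders.*

*c) If $n\le P^2/C_0$, then Algorithm 2 satisfies, for every $w^0$,*

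$$\mathbb E[f(w^k)-f^*]\le\big(1-e^{-Cn/P}\big)^k\big(f(w^0)-f^*\big).$$

*d) At every point with $\|\nabla f(w)\|\ge52\zeta\beta$, at least half of the orders give a descent direction $d_\pi(w,\zeta)$.*

*Furthermore, let $n\ge C_0P^2$, and fix any $w^0$ and $\zeta\in(0,\bar\zeta]$ before drawing the data. With probability at least $1-e^{-cn/P}$ over the data, Algorithm 2 almost surely satisfies $\inf_k\|\nabla f(w^k)\|>0$.*

*Proof.* By Lemma 3, we may assume that (3) and all applicable high-probability conclusions above hold.

For a) and b), take $u$ from Proposition 8, and call $\pi$ *blocked* if $u^\top v_\pi\ge c_1\beta$. Suppose that $\pi$ is blocked, $\zeta'\in[\zeta,\bar\zeta]$ and $\|\nabla f(w)\|\le c_1\zeta\beta/8$. Since $\kappa\le c_1/4$, inequality (5) gives

$$u^\top d_\pi(w,\zeta')\ge(c_1-\kappa)\zeta'\beta-(1+\kappa)\|\nabla f(w)\|\ge\tfrac12c_1\zeta'\beta. \tag{12}$$

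Let $\hat w$ be the point with $\nabla f(\hat w)=(c_1\zeta\beta/8)u$. By (12), $\nabla f(\hat w)^\top d_\pi(\hat w,\zeta')>0$ for all blocked $\pi$ and all $\zeta'\in[\zeta,\bar\zeta]$. By compactness, the same holds on a small open neighborhood $\Omega$ of $\hat w$.

On $\Omega$, convexity implies that every positive step along these directions increases $f$. A monotone method therefore stays at $w^0$ until an order that is not blocked occurs. Proposition 8 now gives a) and b).

For c), let $g=\nabla f(w^k)\ne0$ and $u=g/\|g\|$. By Proposition 7, the event $u^\top v_{\pi^k}\le-\beta$ has conditional probability at least $e^{-Cn/P}$. On this event, (5) yields

$$-u^\top d^k\ge\tfrac12(\|g\|+\zeta\beta),\qquad\|d^k\|\le2P^2(\|g\|+\zeta\beta).$$

By (3), $\|H\|\le4N$ and $\|g\|^2\ge\frac N2(f(w^k)-f^*)$. Hence

$$f(w^k)-f(w^{k+1})=\frac{(g^\top d^k)^2}{2(d^k)^\top Hd^k}\ge\frac{\|g\|^2}{128NP^4}\ge\frac{f(w^k)-f^*}{256P^4}.$$

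The other orders do not increase $f$, and $256P^4\le e^{n/P}$ by Assumption 2. Taking expectations and iterating proves c).

For d), let $u=\nabla f(w)/\|\nabla f(w)\|$. By (9), at least one of each order and its reverse satisfies $u^\top v_\pi\le u^\top\bar v\le51\beta$. For that order,

$$u^\top d_\pi(w,\zeta)\le-(1-\kappa)\|\nabla f(w)\|+(51+\kappa)\zeta\beta<0.$$

For the last statement, (12) at $w^*$ and (3) give $\mu\ge c_1\sqrt N\zeta\beta/4$. For adjacent orders, Lemma 9a gives $|D_\pi-D_{\pi'}|\le324\sqrt N\zeta\beta/\sqrt P\le\mu/4$, since $P\ge C_0$. Lemma 9b supplies the third hypothesis of Proposition 2 and excludes finite termination. Thus, almost surely, $w^k$ does not converge to $w^*$. The non-increasing sequence $f(w^k)-f^*$ then has a positive limit, and strong convexity bounds the gradients away from zero. ∎

Reshuffling is essential in c). With a single fixed order and $D_\pi\neq0$, a point whose gradient is a sufficiently small positive multiple of $D_\pi$ is never left.

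### 3.5 Hyper-parameters

Parts b) and d) determine the accuracy that a threshold on the learning rate can support. If $n\ge C_0P^2$, the largest gradient norm at a point where no order and no learning rate in $[\varepsilon,\bar\zeta]$ gives descent is $\Theta(\varepsilon\beta)$. A monotone method that stops when $\zeta^k<\varepsilon$ therefore cannot guarantee a gradient of smaller order.

Table 1 summarizes the role of the batch size. When $N/n$ is a fixed constant, the exponent $n/P$ is proportional to $b$, and the threshold occurs at $b\asymp\sqrt N$.

**Table 1.** Epochs needed by the best monotone control to halve the expected optimality gap from the worst starting point, with learning rates bounded away from zero.

| Parameters | Batch size for fixed $N/n$ | Epochs |
|---|---|---|
| $n\asymp P\log P$ | $b\asymp\log N$ | $P^{\Theta(1)}$ |
| $C_0P\log P\le n\le P^2/C_0$ | $\log N\lesssim b\lesssim\sqrt N$ | $\exp(\Theta(n/P))$ |
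| $n\ge C_0P^2$ | $b\gtrsim\sqrt N$ | $\infty$ |

## 4. Conclusions and future works

On Gaussian least squares, a monotone line-search can replace the decay of the learning rate up to a dimension of order $P^2$, and no further. Below this threshold, the worst-case cost is $\exp(\Theta(n/P))$ epochs. Reducing the learning rate is thus needed for a running time polynomial in $P$ once $n\gg P\log P$, well before it is needed for convergence.

Our constants are large and have not been optimized, and Algorithm 2 serves to match the lower bounds rather than as a practical method. We have not located the transition between $P^2/C_0$ and $C_0P^2$. It also remains open whether the same threshold holds for non-quadratic losses and for learning rates above $\bar\zeta$, and how it changes when the batches are formed anew at every epoch.
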